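\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Es}{E^{\star}}

\title{The Price of Universal Hash Codes for\\ Maximum Inner Product Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yan et al.\ proposed {\sc range-lsh} for maximum inner product search (MIPS) and evaluated it by the number of items probed at a given recall and code length. Its codes are universal: they are built without knowing the inner product threshold of the query. We determine how far such codes can be improved. We consider data-independent codes with dimension-free guarantees, in the limit of long codes and recall tending to one, and we count probed items rather than running time. We prove a sharp area law: the probing exponent of any code, integrated over the scales of the threshold, is at most an explicit constant. For $c$-approximate MIPS, the best universal code is longer than a code tuned to the threshold by a factor of $\frac12\ln\frac{1}{1-c}+O(1)$ at the worst threshold. For {\sc range-lsh} this factor is $\Omega(1/\sqrt{1-c})$. If the code must also serve every approximation ratio below $c$, the leading constant changes from $\frac12$ to about $0.58$.
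\end{abstract}

\section{Introduction}

Maximum inner product search (MIPS) asks for the item $x$ of a dataset $\mathcal{S}\subset\R^d$ that maximizes $q^{\top}x$ for a unit query $q$. In the $c$-approximate version, some item has $q^{\top}x\ge S_0$, and any item with $q^{\top}x\ge cS_0$ is an acceptable answer. The threshold $S_0$ varies from query to query.

\citet{sl} solved this problem with asymmetric locality sensitive hashing (LSH). \citet{ns} asked for a \emph{universal} hash, one that does not depend on $S_0$ and $c$, and gave one called {\sc simple-lsh}. \citet{yan} improved it to {\sc range-lsh}, which splits the dataset by norm and normalizes each part separately. In their main experiments every item receives one $L$-bit code, the buckets are probed in order of an estimated inner product, and methods are compared by the number of probed items at equal recall and equal $L$. We ask how well any data-independent code can do in this comparison.

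For a known threshold, the question is one of testing a correlation from a short message. There the standard scheme is to quantize and then hash into bins \citep{sha}, and converse bounds were given by \citet{rw}, \citet{hlpsb} and \citet{wg}. These bounds treat one pair of hypotheses at a time, so they do not say whether one code can be good at many thresholds. There are signs that it cannot. \citet{lms} found that the best way to quantize a random projection depends on the similarity. \citet[Remark~1]{hlps} note that their one-way estimator may be poor away from the correlation it is tuned to, and they repair this by interaction, which a stored code cannot use. For the related task of distance estimation, the number of bits must grow with the logarithm of the range of distances \citep{mwy}, but that bound leaves a constant factor open.

We determine the cost of not knowing the threshold, including its leading constant. Normalize the items to unit norm. Say that a code has exponent $E(\alpha,\beta)$ if it finds items of inner product at least $\alpha$ with recall tending to one, while probing a fraction about $2^{-EL}$ of those with inner product at most $\beta$. As usual for LSH, this must hold in every dimension. Our basic result is that every data-independent code obeys the \emph{area law}
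\begin{equation}\label{eq:intro}
\int_0^1 E(S,S^{\kappa})\,\frac{dS}{S\ln(1/S)}\;\le\;\ln\kappa-1+\frac1\kappa ,
\end{equation}
and that the right side is best possible for every $\kappa>1$ (Theorem~\ref{thm:area}). A code therefore has a fixed budget to divide among thresholds.

The \emph{price of universality} is the factor by which the best single code must be longer than a tuned code, at its worst threshold. For $c$-approximate MIPS with normalized threshold in $(a,b)$, we show that the price lies between $\Lambda$ and $\Lambda+27$ (Theorem~\ref{thm:price}), where
\begin{equation}\label{eq:Lambda}
\Lambda=\frac12\ln\frac{1-ca^2}{1-cb^2}.
\end{equation}
Over all thresholds this is $\frac12\ln\frac1{1-c}+O(1)$, whereas {\sc range-lsh} loses a factor $\Omega(1/\sqrt{1-c})$. If all ratios below $c$ must be served too, the leading term is multiplied by an explicit constant $K\approx1.16$ (Theorem~\ref{thm:all}). In the same model, we also find the optimal leading constant for $L_2$ search over a wide range of radii (Theorem~\ref{thm:l2}).

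The lower bounds follow a code under increasing noise, as \citet{owz} did for LSH. We compare two noise levels that advance at different speeds, a device used by \citet{wang} for log-Harnack inequalities, and then average over scales as in the proof of Hardy's inequality. Weighing accuracy at all scales against entropy is similar in spirit to the work of \citet{pw} on cardinality sketches.

\section{Hash Codes for MIPS}

\subsection{RANGE-LSH and the Probing Exponent}

Let $U_j$ be the largest norm in the $j$-th sub-dataset. {\sc range-lsh} maps an item of that sub-dataset to $[x/U_j;\sqrt{1-\|x\|^2/U_j^2}]$ and the query to $[q;0]$. These are unit vectors with inner product $q^{\top}x/U_j$. We therefore work with unit vectors, and return to norms in Section~\ref{sec:norms}.

\begin{definition}\label{def:code}
A \emph{code} consists of a random function $h$ from the unit sphere of $\R^d$ to $\{0,1\}^L$, for every $L$ and $d$. It \emph{achieves} $\gamma$ at $0<\beta<\alpha\le1$ if there are probe sets $B(q)\subseteq\{0,1\}^L$ and numbers $\eta_L\to0$, the latter independent of $d$, such that for all unit vectors $q$ and $x$:
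\begin{itemize}
\item if $q^{\top}x\ge\alpha$, then $\Prob[h(x)\in B(q)]\ge1-\eta_L$;
\item if $q^{\top}x\le\beta$, then $\Prob[h(x)\in B(q)]\le2^{-(\gamma-\eta_L)L}$.
\end{itemize}
The \emph{probing exponent} $E(\alpha,\beta)$ is the supremum of the achieved $\gamma$.
\end{definition}

The same $h$ serves all pairs $(\alpha,\beta)$. The set $B(q)$ may be any measurable function of $\alpha$, $\beta$, the unquantized query and the random seed $\omega$ of $h$. This includes any data-independent probing order with a cutoff chosen for the threshold. Throughout, $N=L\ln2$ and
\[
\Es(\alpha,\beta)=\Big(\frac{\alpha-\beta}{1-\alpha\beta}\Big)^2,\qquad
\psi(u)=\frac12\Big(\ln\frac1{1-u}-u\Big)\ \ge\ \frac{u^2}{4}\quad(0\le u<1).
\]
Lemmas~\ref{lem:cap} and~\ref{lem:tuned} show that, for $\alpha<1$, $\Es$ is the best exponent at a single pair. So the \emph{loss} $\Es/E$ is the factor in code length needed to match a tuned code. We use $\Es$ only as a benchmark and claim no novelty for it. In particular, $1-\Es$ is the linear-space query exponent of spherical filters \citep{chr,alrw}.

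{\sc range-lsh} uses sign random projections and, within a sub-dataset, probes a Hamming ball around $h(q)$. Each bit differs with probability $\arccos(q^{\top}x)/\pi$. By the binomial tail estimate, its exponent is the binary relative entropy, in bits, of $\arccos(\alpha)/\pi$ with respect to $\arccos(\beta)/\pi$. Its loss at $(S,cS)$ thus tends to $\pi^2\ln 2/2\approx3.42$ as $S\to0$. As $S\to1$, the loss tends to
\[
\frac{1}{-\log_2(1-\arccos(c)/\pi)}=\Theta\big(1/\sqrt{1-c}\big).
\]

Codes can be concatenated. Give finitely many independent codes fractions $w_i$ of the bits, and probe the product of their probe sets. The exponent is then at least $\sum_iw_iE_i$. We will combine two known kinds of code in this way.

\subsection{Cap Codes}

The first is a form of the binned maximum-index scheme of \citet{hlps}.

\begin{lemma}\label{lem:cap}
For every $v>0$ there is a code such that, for all $0<\beta<\alpha\le1$,
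\[
E(\alpha,\beta)\ge\min\Big\{\frac{(\alpha-\beta)^2}{v(1-\beta^2)},\ 1-\frac{1-\alpha^2}{v}\Big\}.
\]
Both terms equal $\Es(\alpha,\beta)$ when $v=(1-\alpha\beta)^2/(1-\beta^2)$.
\end{lemma}

\begin{proof}
Let $\theta=\sqrt{2N/v}$, and let $p=e^{-N/v+o(N)}$ be the probability that a standard normal exceeds $\theta$. Draw independent standard Gaussian vectors $G_1,G_2,\dots$ with independent uniform $L$-bit labels. Let $i(x)$ be the first index with $G_i^{\top}x\ge\theta$, and let $h(x)$ be its label. Put $\alpha'=\alpha-\theta^{-1/2}$. The query probes the labels of all $i\le\lceil\theta/p\rceil$ with $G_i^{\top}q\ge\alpha'\theta$.

We have $i(x)>\lceil\theta/p\rceil$ with probability at most $e^{-\theta}$. The part of $G_{i(x)}$ orthogonal to $x$ is standard Gaussian. So if $q^{\top}x\ge\alpha$, the recall is at least $1-e^{-\theta}-e^{-\theta/2}$.

Now let $q^{\top}x\le\beta$, with $L$ so large that $\alpha'>\beta$, and put $Q=1-2\alpha'\beta+\alpha'^2$. For a standard Gaussian $G$, the variable $(1-\alpha'\beta)G^{\top}x+(\alpha'-\beta)G^{\top}q$ has variance at most $(1-\beta^2)Q$. It is at least $\theta Q$ when $G^{\top}x\ge\theta$ and $G^{\top}q\ge\alpha'\theta$. Hence the query selects $i(x)$ with probability at most
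\[
\frac1p\exp\Big(-\frac{\theta^2Q}{2(1-\beta^2)}\Big)=\exp\Big(-\frac{N(\alpha-\beta)^2}{v(1-\beta^2)}+o(N)\Big).
\]
The expected number of selected indices is at most $e^{N(1-\alpha^2)/v+o(N)}$. Each one other than $i(x)$ has label $h(x)$ with probability $e^{-N}$, which gives the second term.
\end{proof}

\subsection{Projection Codes}

The second is a Gaussian projection \citep{jl} followed by dithered rounding \citep{sch} and random labels. It is defined on all of $\R^d$, so we state its guarantee for distances. That is, the two conditions of Definition~\ref{def:code} become $\|x-q\|\le r$ and $\|x-q\|\ge r'$. On the sphere, $r^2=2-2\alpha$ and $r'^2=2-2\beta$.

\begin{lemma}\label{lem:proj}
For all $\nu,\lambda>0$ there is a code whose exponent at every pair $0\le r<r'$ is at least
\[
\frac1\lambda\min\Big\{\psi\Big(\frac{r'^2-r^2}{r'^2+\nu}\Big),\ \lambda-\ln\big(4\sqrt{1+r^2/\nu}\big)\Big\}.
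\]
\end{lemma}

\begin{proof}
Let $k=\lfloor N/\lambda\rfloor$ and $w=\sqrt{3\nu}$. Draw a $k\times d$ standard Gaussian matrix $G$ and a uniformly shifted grid of side $2w$ in $\R^k$. Give the grid points independent uniform $L$-bit labels. Let $\hat x$ be the grid point nearest to $Gx$, and let $h(x)$ be its label. The query probes the labels of all grid points within distance $\sqrt{kA}$ of $Gq$, where $A=(r^2+\nu)(1+k^{-1/4})$.

Put $\ell=\|x-q\|$. The coordinates of $\hat x-Gq$ are independent copies of $V=\ell Z+wW$, where $Z$ is standard normal and $W$ is independent and uniform on $[-1,1]$. Since $\mathbb{E}V^2=\ell^2+\nu$ and $\mathbb{E}V^4\le3(\ell^2+\nu)^2$, Chebyshev's inequality gives recall at least $1-3/\sqrt k$ when $\ell\le r$.

For $\zeta\ge0$ we have $\mathbb{E}e^{-\zeta w^2W^2}\le\int_0^1(1+2\zeta\nu y^2)^{-3/2}dy=(1+2\zeta\nu)^{-1/2}$. Integrating over $Z$ first, we get
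\[
\mathbb{E}e^{-\zeta V^2}=(1+2\zeta\ell^2)^{-1/2}\,\mathbb{E}\exp\Big(-\frac{\zeta w^2W^2}{1+2\zeta\ell^2}\Big)\le\big(1+2\zeta(\ell^2+\nu)\big)^{-1/2}.
\]
Let $\ell\ge r'$ and $A'=r'^2+\nu$, with $k$ so large that $A<A'$. The Chernoff bound with $1+2\zeta A'=A'/A$ shows that the query selects $\hat x$ with probability at most $e^{-k\psi(1-A/A')}$.

The cells of the selected grid points lie in a ball of radius $\sqrt k(\sqrt A+w)$. Comparing volumes, their number is at most
\[
\Big(\sqrt{2\pi e}\,\frac{\sqrt A+w}{2w}\Big)^k\le\big(4\sqrt{1+r^2/\nu}\big)^k
\]
for large $k$. Each one other than $\hat x$ has label $h(x)$ with probability $e^{-N}$.
\end{proof}

\section{The Price of Universality}

We first bound what a code can distinguish in terms of how it degrades under noise. We then derive the area law and match it with layered codes.

\subsection{Codes under Gaussian Noise}

Fix a code and a length $L$. Let $X,Z$ be independent standard Gaussians in $\R^d$, and let $Y_t=e^{-t}X+\sqrt{1-e^{-2t}}\,Z$. Choose $d$ so large that, for every $t$, the cosine between $X$ and $Y_t$ is within $1/L$ of $e^{-t}$ except with probability $2^{-L^2}$. This is possible by the law of large numbers for $\|X\|^2$, $\|Z\|^2$ and $X^{\top}Z$. Let $M=h(X/\|X\|)$, replaced by a uniform string with probability $2^{-L^2}$. Let $D(s,t)$ be the relative entropy, in nats, of the law of $(\omega,M,Y_s)$ with respect to that of $(\omega,M,Y_t)$.

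For $0<s<\sigma<\tau<t$ we have
\begin{equation}\label{eq:transfer}
E(e^{-\sigma},e^{-\tau})\le\liminf_{L\to\infty}\frac{D(s,t)}{N}.
\end{equation}
Indeed, suppose $\gamma$ is achieved at this pair, and consider the event $M\in B(Y/\|Y\|)$. It has probability $p_1=1-o(1)$ for $Y=Y_s$, and probability $p_2\le2^{-(\gamma-\eta_L)L}+2^{1-L^2}$ for $Y=Y_t$ and large $L$. By data processing, $D(s,t)\ge p_1\ln(1/p_2)-\ln2$.

Let $P_t$ be the Ornstein--Uhlenbeck semigroup, with generator $\mathcal{L}=\Delta-y^{\top}\nabla$. We use three standard facts \citep{bgl}. The operator $P_t$ is self-adjoint for the Gaussian measure, $\mathbb{E}[f\mathcal{L}g]=-\mathbb{E}[\nabla f^{\top}\nabla g]$, and $\|\nabla P_tf\|\le e^{-t}P_t\|\nabla f\|$.

For a seed $\omega$ and a bucket $m$, put $g_t(y)=\Prob[M=m\mid\omega,Y_t=y]$. Then $g_t=P_tg_0$. Write $\langle\cdot\rangle$ for the sum over $m$, averaged over $\omega$ and a standard Gaussian $y$. Then $D(s,t)=\langle g_s\ln(g_s/g_t)\rangle$. Define
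\[
H(s)=-\langle g_s\ln g_s\rangle,\qquad J(s)=\big\langle\|\nabla g_s\|^2/g_s\big\rangle .
\]
The functions $g_t$ take values in $[2^{-L^2-L},1]$. For $t$ in a compact subset of $(0,\infty)$, their spatial derivatives of each order are uniformly bounded. This justifies differentiating under $\langle\cdot\rangle$ and integrating by parts. In particular $H'=J$. Since $H$ is a conditional entropy of $M$, it lies in $[0,N]$, so
\begin{equation}\label{eq:budget}
\int_0^\sigma J(s)\,ds\le H(\sigma)\le N\qquad\text{for all }\sigma>0 .
\end{equation}
Thus $J$ records how the bits of the code are spread over the noise levels. By the gradient bound and Cauchy--Schwarz, $e^{2s}J(s)$ is nonincreasing.

\begin{lemma}\label{lem:path}
Let $s$ be a continuously differentiable function on $[0,T]$, with $s(0)=0$ and $s>0$ on $(0,T]$. Then
\[
D(s(T),T)\le\frac14\int_0^T\big(1-s'(t)\big)^2J(s(t))\,dt .
\]
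\end{lemma}

\begin{proof}
Put $\mathbf{u}=\nabla\ln g_s$ and $\mathbf{w}=\nabla\ln(g_s/g_t)$. Integration by parts gives
\[
\partial_sD=\big\langle(\mathcal{L}g_s)\ln(g_s/g_t)\big\rangle=-\langle g_s\mathbf{u}^{\top}\mathbf{w}\rangle,\qquad
\partial_tD=-\big\langle(g_s/g_t)\mathcal{L}g_t\big\rangle=\langle g_s\mathbf{w}^{\top}(\mathbf{u}-\mathbf{w})\rangle .
\]
Therefore
\[
\frac{d}{dt}D(s(t),t)=\big\langle g_s\big[(1-s')\mathbf{u}^{\top}\mathbf{w}-\|\mathbf{w}\|^2\big]\big\rangle\le\frac{(1-s')^2}{4}J(s(t)).
\]
As $t\to0$, both $g_{s(t)}$ and $g_t$ converge to $g_0$ in $L^1$, and they stay in $[2^{-L^2-L},1]$. So $D(s(t),t)\to0$, and integrating proves the lemma.
\end{proof}

The next lemma confirms the benchmark. It also shows that a code which attains the benchmark at one pair has exponent zero at all sufficiently low thresholds.

\begin{lemma}\label{lem:tuned}
Let $0<\beta<\alpha<1$ and $0<\beta'<\alpha'<\sqrt{\alpha\beta}$. Every code satisfies
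\[
\frac{E(\alpha,\beta)}{\Es(\alpha,\beta)}+E(\alpha',\beta')\le1 .
\]
\end{lemma}

\begin{proof}
Write $\alpha=e^{-\sigma}$ and $\beta=e^{-\tau}$. Apply Lemma~\ref{lem:path} on $[0,\tau]$ to the path
\[
e^{-s(t)}=(1-A)e^{-t}+Ae^{t},\qquad A=\frac{\beta(\alpha-\beta)}{1-\beta^2}\in(0,1).
\]
The right side is convex and runs from $1$ to $\alpha$, so the path is admissible. Moreover $1-s'=2Ae^{t+s}$. Define a nondecreasing function $j$ by $j(e^{-2s})=e^{2s}J(s)$. Substituting $y=e^{2t}$ gives
\[
D(\sigma,\tau)\le\frac{A^2}{2}\int_1^{\beta^{-2}}j\Big(\frac{(1-A)^2}{y}+2A(1-A)+A^2y\Big)dy .
\]
The argument of $j$ is convex in $y$, so it lies below its chord, which runs from $1$ to $\alpha^2$. Also $\int_{\alpha^2}^1j=2\int_0^\sigma J\le2H(\sigma)$. Hence
\begin{equation}\label{eq:one}
D(\sigma,\tau)\le\frac{A^2(\beta^{-2}-1)}{1-\alpha^2}H(\sigma)=\frac{(\alpha-\beta)^2}{(1-\alpha^2)(1-\beta^2)}H(\sigma).
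\end{equation}
Next, let $\bar\sigma=(\sigma+\tau)/2$. Jensen's inequality gives $\ln g_\tau\ge P_{\tau-\bar\sigma}\ln g_{\bar\sigma}$. By self-adjointness, $\langle g_\sigma\ln g_\tau\rangle\ge-H(\bar\sigma)$, that is,
\begin{equation}\label{eq:two}
D(\sigma,\tau)\le H(\bar\sigma)-H(\sigma).
\end{equation}
Since $(1-\alpha^2)(1-\beta^2)+(\alpha-\beta)^2=(1-\alpha\beta)^2$, the two bounds give $D(\sigma,\tau)/\Es(\alpha,\beta)\le H(\bar\sigma)$. For $\bar\sigma\le\sigma'<\tau'$, \eqref{eq:two} also gives $D(\sigma',\tau')\le N-H(\bar\sigma)$. Add these inequalities for slightly widened pairs, apply \eqref{eq:transfer}, and let the widening tend to zero.
\end{proof}

\subsection{The Area Law}

If an integrand in the next theorem is not measurable, the bound is asserted for each of its nonnegative measurable minorants. The first inequality is \eqref{eq:intro} with $S=e^{-\sigma}$.

\begin{theorem}\label{thm:area}
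For every code, every $\kappa>1$ and every $\epsilon>0$,
\begin{align}
\int_0^\infty E(e^{-\sigma},e^{-\kappa\sigma})\,\frac{d\sigma}{\sigma}&\le2\psi(1-1/\kappa)=\ln\kappa-1+\frac1\kappa,\label{eq:area1}\\
\int_0^\infty E(e^{-\sigma},e^{-\sigma-\epsilon})\,(\sigma+\epsilon)\,d\sigma&\le\frac{\epsilon^2}{2}.\label{eq:area2}
\end{align}
For each $\kappa$, the right side of \eqref{eq:area1} cannot be decreased.
\end{theorem}

\begin{proof}
For $0<\mu<1$, apply Lemma~\ref{lem:path} to $s(t)=t-\mu t^2/T$ and substitute $t=Ty$:
\begin{equation}\label{eq:bridge}
D\big((1-\mu)T,T\big)\le\mu^2T\int_0^1y^2J\big(Ty-\mu Ty^2\big)\,dy .
\end{equation}

First take $\mu=1-1/\kappa$. For fixed $y$, the argument of $J$ is linear in $T$ with slope $y(1-\mu y)$. Tonelli's theorem and \eqref{eq:budget} give
\begin{equation}\label{eq:D1}
\int_0^\infty D(T/\kappa,T)\,\frac{dT}{T}\le N\int_0^1\frac{\mu^2y}{1-\mu y}\,dy=2\psi(\mu)N .
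\end{equation}
For $\xi>1$, \eqref{eq:transfer} bounds $E(e^{-\sigma},e^{-\kappa\sigma})$ by $\liminf D(\sigma/\xi,\xi\kappa\sigma)/N$. Apply Fatou's lemma and \eqref{eq:D1} with $\xi^2\kappa$ in place of $\kappa$, and let $\xi\to1$. This proves \eqref{eq:area1}.

Now take $\mu=\epsilon/T$ for $T>\epsilon$. The argument of $J$ becomes $Ty-\epsilon y^2$, which has slope $y$. So
\begin{equation}\label{eq:D2}
\int_\epsilon^\infty D(T-\epsilon,T)\,T\,dT\le\epsilon^2N\int_0^1y\,dy=\frac{\epsilon^2N}{2}.
\end{equation}
For $\sigma>\xi>0$, \eqref{eq:transfer} bounds $E(e^{-\sigma},e^{-\sigma-\epsilon})$ by $\liminf D(\sigma-\xi,\sigma+\epsilon+\xi)/N$. Apply Fatou's lemma and \eqref{eq:D2} with $\epsilon+2\xi$ in place of $\epsilon$, and let $\xi\to0$. This proves \eqref{eq:area2}.

For sharpness, put $\psi_0=\psi(1-1/\kappa)$ and use Lemma~\ref{lem:proj} with $\nu<1$ and $\lambda=\frac12\ln(1/\nu)+2+\psi_0$. Since $r^2\le2$ and $\ln(4\sqrt3)<2$, the second term of the minimum exceeds $\psi_0$. The argument of $\psi$ in the first term is
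\[
\frac{2(e^{-\sigma}-e^{-\kappa\sigma})}{2(1-e^{-\kappa\sigma})+\nu}.
\]
As $R\to\infty$, this tends to $1-1/\kappa$ uniformly over all $\nu$ and $\sigma$ with $R\nu\le\sigma\le1/R$. So the integral is at least $(\psi_0-o_R(1))\ln(1/(R^2\nu))/\lambda$. Let $\nu\to0$ and then $R\to\infty$.
\end{proof}

The path in \eqref{eq:bridge} is the variance of a Brownian bridge from a point to a Gaussian endpoint. It is chosen to suit a finely rounded projection, for which $J(s)$ is close to a multiple of $1/s$ over many scales. If the recall is only required to tend to $p<1$, the same proof gives both bounds with an extra factor $1/p$.

\subsection{Layered Codes}

For $0<c<1$ and $0\le a<b\le1$, define the price of universality as
\[
\Pi(c;a,b)=\inf_{\text{codes}}\ \sup_{a<S<b}\frac{\Es(S,cS)}{E(S,cS)} .
\]
Algorithms~\ref{alg:index} and~\ref{alg:query} describe a code that attains it up to an additive constant. One projection code covers the bulk of the scales, and cap codes of bounded total weight repair the two ends.

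\begin{algorithm}[ht]
\caption{Layered Code: Index Building}\label{alg:index}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} unit items, length $L$, parameters $c,a,b$, and a factor $F\ge1$
\STATE Set $\nu=1-cb^2$, and define $\Lambda$ by \eqref{eq:Lambda};
\STATE Take the projection code with parameters $\nu$ and $\lambda=\Lambda+3$, with weight $F\lambda$;
\STATE Take the cap code with $v=1$, with weight $4$;
\STATE For each $i\ge0$ with $2^i\nu\le1$, take the cap code with $v=\frac52\,2^i\nu$, with weight $5\min\{1,2^{2-i}\}$;
\STATE Draw the layers independently, divide the $L$ bits among them in proportion to their weights, and store each item under its concatenated code.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Layered Code: Query Processing}\label{alg:query}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} unit query $q$, threshold $\alpha$
\STATE Form the probe set of each layer as in Lemmas~\ref{lem:cap} and~\ref{lem:proj};
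\STATE Probe the product $B_\alpha(q)$ of these sets and return the best item found.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:price}
For all $0<c<1$ and $0\le a<b\le1$, with $\Lambda$ as in \eqref{eq:Lambda},
\[
\Lambda\le\Pi(c;a,b)\le\Lambda+27 .
\]
Moreover, $\Pi(c;0,1)\ge1+c/(1+c)^2$. So for no $c$ is a single code optimal at all thresholds.
\end{theorem}

\begin{proof}
We first prove the lower bounds. Suppose a code has loss at most $P$ on $(a,b)$. Put $\epsilon=\ln(1/c)$, $S=e^{-\sigma}$ and $y=\sigma+\epsilon/2$, so that $e^{-2y}=cS^2$. Then
\[
\Es(S,cS)\,(\sigma+\epsilon)=\frac{\sinh^2(\epsilon/2)}{\sinh^2y}(\sigma+\epsilon)\ge\frac{\epsilon^2}{4}\cdot\frac{y}{\sinh^2y}\ge\frac{\epsilon^2}{4}\cdot\frac{d}{dy}\ln(1-e^{-2y}),
\]
where the last step uses $y\ge e^{-y}\sinh y$. Integrate in $\sigma$ over the range $a<S<b$. By \eqref{eq:area2}, $\epsilon^2\Lambda/2\le P\epsilon^2/2$, so $P\ge\Lambda$.

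For $(a,b)=(0,1)$, Lemma~\ref{lem:tuned} gives $P\ge1+\Es(S',cS')$ whenever $S'<\sqrt c\,S$ for some $S<1$. Letting $S'\to\sqrt c$ gives $P\ge1+c/(1+c)^2$.

For the upper bound, run Algorithm~\ref{alg:index} with $F=1$. For any $F$, the total weight is at most $F(\Lambda+3)+24$. Call the product of a layer's weight and its exponent the \emph{contribution} of the layer. Contributions are nonnegative, and it suffices to show that they add up to at least $\Es=\Es(\alpha,\beta)$, where $(\alpha,\beta)=(S,cS)$. Put $z=1-\alpha\beta$. Then
\begin{equation}\label{eq:z}
\nu\le z\le1,\qquad 1-\alpha^2\le z,\qquad 1-\beta\le z,\qquad 1-\beta^2\le2z .
\end{equation}

\emph{The projection layer.} Here $r^2=2-2\alpha\le2(1-ca^2)$, so $1+r^2/\nu\le3e^{2\Lambda}$. The second term in Lemma~\ref{lem:proj} is therefore at least $3-\ln(4\sqrt3)>1$. The contribution is at least
\begin{equation}\label{eq:u}
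F\min\{\psi(u),1\},\qquad\text{where }u=\frac{2(\alpha-\beta)}{2-2\beta+\nu}.
\end{equation}
Since $\alpha-\beta\le1-c\le\nu$, we have $2-2\beta=z+(1-\beta)^2+\beta(\alpha-\beta)\le z+z^2+\nu$. Using $\psi(u)\ge u^2/4$, the contribution is at least
\begin{equation}\label{eq:main}
\Es\,(1+z+2\nu/z)^{-2}\ge\Es\,(1-2z-4\nu/z).
\end{equation}

\emph{The cap layers.} By \eqref{eq:z}, the two terms in Lemma~\ref{lem:cap} are at least $\Es z/(2v)$ and $1-z/v$. For $v=1$ the first term is the minimum, because $\alpha^2(1-\beta^2)-(\alpha-\beta)^2=\beta(2\alpha-\beta-\alpha^2\beta)\ge0$. This layer therefore contributes at least $2z\Es$. Together with \eqref{eq:main}, we have at least $\Es\max\{0,1-4\nu/z\}$.

Finally, choose $i$ with $2^i\nu\le z<2^{i+1}\nu$. For this layer $2/5\le z/v\le4/5$, so its exponent is at least $\Es/5$. It contributes at least $\Es\min\{1,2^{2-i}\}\ge\Es\min\{1,4\nu/z\}$, which makes up the difference.
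\end{proof}

The constant $27$ is not optimized, and the guarantee improves on {\sc range-lsh} over the full range only when $c$ is close to $1$. The theorem also shows that \eqref{eq:area2} is asymptotically sharp as $c\to1$.

Universality in the sense of \citet{ns} covers the ratio as well as the threshold. Accordingly, let $\Pi_{\mathrm{all}}(c)$ be the infimum over codes of the largest loss over all pairs with $0<\beta\le c\alpha$ and $\alpha<1$. Define
\[
K=\max_{0<u<1}\frac{u^2}{(2-u)^2\,\psi(u)} .
\]
The maximum is attained, because the ratio tends to $1$ and $0$ at the two ends and exceeds $1$ at $u=1/2$. Numerically $K\approx1.1615$, at $u\approx0.61$.

\begin{theorem}\label{thm:all}
For $0<c<1$, $\ \Pi_{\mathrm{all}}(c)=\frac K2\ln\frac1{1-c}+O(1)$, where the implied constant is absolute.
\end{theorem}

\begin{proof}
For the lower bound we may assume $c\ge1/2$. Let $u_0$ attain $K$ and put $\kappa=1/(1-u_0)$, so that $(\kappa-1)/(\kappa+1)=u_0/(2-u_0)$. The pair $(\alpha,\beta)=(e^{-\sigma},e^{-\kappa\sigma})$ satisfies $\beta\le c\alpha$ whenever $\sigma\ge\sigma_0=2(1-c)/(\kappa-1)$. From $\alpha-\beta\ge\beta(\kappa-1)\sigma$ and $1-\alpha\beta\le(\kappa+1)\sigma$, we get $\Es(\alpha,\beta)\ge e^{-2\kappa\sigma}K\psi(u_0)$. If the loss is at most $P$, then \eqref{eq:area1} gives
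\[
P\ge\frac K2\int_{\sigma_0}^\infty e^{-2\kappa\sigma}\,\frac{d\sigma}{\sigma}\ge\frac K2\Big(\ln\frac1{\sigma_0}-2\kappa\Big)=\frac K2\ln\frac1{1-c}-O(1).
\]

For the upper bound, run Algorithm~\ref{alg:index} with $(a,b)=(0,1)$ and $F=K$. The bounds \eqref{eq:z} and \eqref{eq:u} hold for all $\beta\le c\alpha$. By the definition of $K$, and since $2-\alpha-\beta=z+(1-\alpha)(1-\beta)\le z+z^2$,
\[
K\psi(u)\ge\Big(\frac{u}{2-u}\Big)^2=\Big(\frac{\alpha-\beta}{2-\alpha-\beta+\nu}\Big)^2\ge\Es\,(1+z+\nu/z)^{-2}.
\]
So the projection layer again contributes at least \eqref{eq:main}. The analysis of the cap layers is unchanged, and the loss is at most $K(\Lambda+3)+24$.
\end{proof}

The two constants differ for the following reason. For a fixed $c$, the relative gap $u$ is small at almost every scale. When the ratio also varies, the least favorable gap $u_0$ can occur at every scale.

\subsection{Norm Ranges and the Similarity Metric}\label{sec:norms}

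Suppose the thresholds of the queries lie in $(S_-,S_+)$. For a norm $U>S_-$, apply Theorem~\ref{thm:price} with $a=S_-/U$ and $b=\min\{1,S_+/U\}$, which gives
\[
\Lambda(U)=\frac12\ln\frac{U^2-cS_-^2}{U^2-c\min\{U,S_+\}^2}.
\]
Any hashing scheme that is chosen independently of the directions of the items restricts to a code on the sphere of radius $U$. Its worst loss on items of that norm is therefore at least $\Lambda(U)$, however it partitions or transforms the dataset.

Conversely, keep the partition and transformation of {\sc range-lsh}, with a fixed number of sub-datasets, and use Algorithm~\ref{alg:index} with $F=1$ in each. The bits that name the sub-dataset do not affect the exponents. The sets $B_\alpha(q)$ shrink as $\alpha$ grows, so we can give bucket $m$ of sub-dataset $j$ the score
\[
\hat s=U_j\max\{\alpha\in(0,1]:m\in B_\alpha(q)\},
\]
with $\hat s=0$ if there is no such $\alpha$. This defines one probing order across all sub-datasets, and the order does not depend on $S_0$. Probing down to score $S_0$ finds a given item with $q^{\top}x\ge S_0$ with probability $1-o(1)$. If sub-dataset $j$ has $n_j$ items, the expected number of probed items with $q^{\top}x\le cS_0$ is at most
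\[
\sum_{j:\,U_j\ge S_0}n_j\,2^{-(\gamma_j-o(1))L},\qquad\gamma_j=\frac{\Es(S_0/U_j,\,cS_0/U_j)}{\Lambda(U_j)+27}.
\]

The price can be large only for items whose norm is close to a possible threshold. In the long tail, where $b=S_+/U$ is small, the cap code with $v=1$ alone has loss at most $(1-cb^2)^{-2}$, which tends to $1$ as $b\to0$. In that limit the codes of {\sc range-lsh} can be shortened by the factor $\pi^2\ln2/2$, and by no more.

\section{Extension to $L_2$ Similarity Search}

The area law also gives the optimal leading constant for $L_2$ search with an unknown radius. Fix $C>1$ and $\Phi>1$, and consider codes on $\R^d$ as in Lemma~\ref{lem:proj}. Let $\gamma(C,\Phi)$ be the supremum of the exponents that a single code achieves at every pair of distances $(r,Cr)$ with $1\le r\le\Phi$.

\begin{theorem}\label{thm:l2}
For all $C>1$ and $\Phi>1$,
\[
\gamma(C,\Phi)\le\frac{\ln C-\frac12(1-C^{-2})}{\ln\Phi}.
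\]
For fixed $C$, projection codes attain this bound up to a factor $1-o(1)$ as $\Phi\to\infty$.
\end{theorem}

\begin{proof}
The numerator is $\psi_0=\psi(1-C^{-2})$. Suppose a code achieves $\gamma$ at all these pairs, and fix $\kappa>C^2$. Restrict the code to a sphere of radius $R$, on which distance $r$ corresponds to cosine $e^{-\sigma}=1-r^2/(2R^2)$. For large $R$ and all $r\in[1,\Phi]$, we have $1-e^{-\kappa\sigma}\ge C^2(1-e^{-\sigma})$, and hence $E(e^{-\sigma},e^{-\kappa\sigma})\ge\gamma$. These values of $\sigma$ fill an interval whose endpoints have ratio at least $\Phi^2$. So \eqref{eq:area1} gives $\gamma\ln\Phi\le\psi(1-1/\kappa)$. Let $\kappa\to C^2$.

For the second claim, use Lemma~\ref{lem:proj} with $\lambda=\ln(4\sqrt{1+\Phi^2/\nu})+\psi_0$. The exponent is at least $\psi\big((C^2-1)/(C^2+\nu)\big)/\lambda$ for every $r\in[1,\Phi]$. Let $\Phi\to\infty$ and then $\nu\to0$.
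\end{proof}

\section{Conclusions}

For data-independent codes with dimension-free guarantees, the probing exponents at different thresholds obey a sharp area law. This law determines the price of universality for MIPS up to an additive constant. The worst-case loss of {\sc range-lsh} is at least of order $1/\sqrt{1-c}$. It can be reduced to $\frac12\ln\frac1{1-c}+O(1)$, and no further.

The results are asymptotic in $L$. The lower bounds use a dimension much larger than $L$, and they do not apply to codes learned from the directions of the items. The upper bounds count only probed items: as described, computing the codes and listing the buckets take time exponential in $L$. It remains open to find the additive constant in Theorem~\ref{thm:price}, and to attain the bounds with efficient codes.

\end{document}
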